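# A One-Chord Proof that the Quadratic Entropy Minimizes the Approximate Average Inaccuracy among f-Entropies

Claude

*Autonomous unpublished manuscript*

## Summary

The average inaccuracy measures how loosely a conditional entropy determines the posterior Bayes error. Horáček [1] replaced the piecewise linear bound in its definition by an explicit convex curve. He proved that, under this approximation, no f-entropy has a smaller average inaccuracy than the quadratic entropy.

We give a simpler proof, valid for every f-entropy and every finite number $r\ge 2$ of outcomes. The gap between the two bounds and the normalizing constant are both read off chords of one convex function, and for the quadratic entropy this function is a straight line. The theorem then follows by comparing the slope of one moving chord with a fixed slope. There are no cases, no substitution and no integral to evaluate. The comparison also shows when equality holds.

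**Keywords:** f-entropy, Bayes error, average inaccuracy, quadratic entropy, convexity

## 1. Introduction

Suppose that a random variable $X$ with $r\ge2$ possible values is to be guessed from an observation $Z$. Write $p(x)$ for its distribution and $p(x|z)$ for its posterior distribution. The best guess fails with probability

$$e_B(X|Z)=1-\mathrm E\max_x p(x|Z).$$

This is the posterior Bayes error. It lies in $[0,c]$, where throughout the paper

$$c=\frac{r-1}{r}.$$

A conditional entropy confines the Bayes error to an interval. For Shannon's entropy the endpoints were found by Fano [2] and Kovalevsky [3], and more general entropies were treated by Ben-Bassat [4] and by Vajda and Vašek [5]. Vajda and Zvárová [6] compared the accuracy of the estimates given by Shannon's entropy and the quadratic entropy. Morales and Vajda [7] compared the power entropies numerically by the mean length of the interval, the average inaccuracy, and found the quadratic entropy to be the best. Horáček [1] proved its optimality among the f-entropies of Zvárová [8] for an approximate form of this measure.

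Horáček's proof is the only one known to us. It first assumes $f(0)=0$, rescales the variable of integration, estimates two terms by two separate inequalities for $f$, and evaluates the resulting integral. A second computation then covers general $f(0)$.

We keep his interpretation of the inaccuracy as an area, and our argument also rests on convexity. The simplification comes from continuing his approximate lower bound beyond $[0,c]$ to all of $[0,1)$. The gap between the bounds then becomes a multiple of a single increment of this function, and the steps just listed reduce to one inequality. The definitions and the known facts about the bounds come first. We prove these facts too, so that nothing is assumed beyond elementary convexity, Jensen's inequality and Fubini's theorem.

## 2. The f-entropy

Let $f:[0,\infty)\to\mathbf R$ be convex with $f(1)=0$. As in [1], we require that $f$ be strictly convex at $1$ (not affine on any neighbourhood of $1$) and that $h(x)=(f(x)-f(0))/x$ be concave on $[1,\infty)$. The f-entropy is

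$$H_f(X)=\sum_x p^2(x)f\Big(\frac1{p(x)}\Big)+f(0)\Big(1-\sum_x p^2(x)\Big),$$

with sums taken over the values of positive probability. The conditional entropy $H_f(X|Z)$ is the expected f-entropy of $p(\cdot|Z)$. In terms of the function

$$L(t)=(1-t)f\Big(\frac1{1-t}\Big)+tf(0),\qquad 0\le t<1,$$

the definition reads

$$H_f(X)=\sum_x p(x)\,L(1-p(x)).\tag{1}$$

This way of writing an entropy is known. It is an average rarity in the sense of Patil and Taillie [9]; compare also [6]. The quadratic entropy $H_2(X)=1-\sum_xp^2(x)$ corresponds to $f(x)=\max\{x-1,0\}$, for which $L(t)=t$.

If $g$ is convex (concave) on $[1,\infty)$, then $ug(1/u)$ is convex (concave) on $(0,1]$. To check this standard fact, let $u=\lambda v+(1-\lambda)w$, apply $g$ to the convex combination

$$\frac1u=\frac{\lambda v}{u}\cdot\frac1v+\frac{(1-\lambda)w}{u}\cdot\frac1w,$$

and multiply by $u$.

With $g=f$ we see that $L$ is convex. Clearly $L(0)=0$. For $t>0$, the number $L(t)$ is the height at $1$ of the chord of $f$ over $[0,1/(1-t)]$, so it is positive by strict convexity at $1$. Hence $L$ is increasing.

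With $g=h$ we see that

$$\varphi(u)=uL(1-u)=uh(1/u)+uf(0)$$

is concave on $(0,1]$. Being nonnegative, it remains concave on $[0,1]$ when we put $\varphi(0)=0$.

## 3. The average inaccuracy

For $e\in[0,c]$, let $H_f^+(e)$ be the largest value of $H_f(X|Z)$ subject to $e_B(X|Z)=e$. It is found by the usual argument for Fano's inequality. Order the posterior probabilities as $p_1(Z)\ge\dots\ge p_r(Z)$. The first has mean $1-e$ and the means of the others add up to $e$, so Jensen's inequality gives

$$H_f(X|Z)=\sum_{i=1}^r\mathrm E\,\varphi(p_i(Z))\le\varphi(1-e)+(r-1)\,\varphi\Big(\frac e{r-1}\Big).$$

Equality holds when $X$ is independent of $Z$ and has distribution $(1-e,\frac e{r-1},\dots,\frac e{r-1})$. The right side is therefore $H_f^+(e)$. It is concave in $e$ and, by Jensen's inequality, at most $r\varphi(1/r)=H_f^+(c)$. Thus $H_f^+$ is nondecreasing on $[0,c]$, from $H_f^+(0)=0$ to the entropy of the uniform distribution,

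$$a_{r,f}=r\varphi(1/r)=L(c).$$

For $0<e\le c$ we can write the bound as

$$H_f^+(e)=(1-e)L(e)+eL(e^*),\qquad e^*=1-\frac e{r-1}.\tag{2}$$

The approximate lower bound of [1] is, by definition, $\tilde H_f^-(e)=L(e)$ for $e\in[0,c]$. It does not exceed $H_f^+(e)$, because $e\le c\le e^*$. For $H\in[0,a_{r,f}]$, the corresponding bounds on the error are

$$\tilde e^{\,+}(H)=\sup\{e\in[0,c]:L(e)\le H\},\qquad e^-(H)=\sup\{e\in[0,c]:H_f^+(e)\le H\}.$$

These are the ordinary inverse functions when the bounds are continuous and strictly increasing, but we do not need that assumption. The approximate average inaccuracy is

$$\widetilde{AI}_r(e_B|H_f)=\frac1{a_{r,f}}\int_0^{a_{r,f}}\big[\tilde e^{\,+}(H)-e^-(H)\big]\,dH.$$

Since both bounds are monotone, the integrand is the length of the set $\{e\in[0,c]:L(e)\le H<H_f^+(e)\}$. Fubini's theorem therefore gives the area formula

$$\widetilde{AI}_r(e_B|H_f)=\int_0^c\frac{H_f^+(e)-L(e)}{L(c)}\,de.\tag{3}$$

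**Theorem 1** (Horáček [1]). *For every f-entropy $H_f$ and every integer $r\ge2$,*

$$\widetilde{AI}_r(e_B|H_2)\le\widetilde{AI}_r(e_B|H_f).$$

**Proof.** Let $0<e<c$, so that $c<e^*<1$. The slope of a chord of a convex function does not decrease when its endpoints move to the right. Comparing the chords of $L$ over $[e,e^*]$ and $[0,c]$, we get

$$\frac{L(e^*)-L(e)}{e^*-e}\ge\frac{L(c)}{c}.\tag{4}$$

Hence, by (2), the integrand in (3) satisfies

$$\frac{H_f^+(e)-L(e)}{L(c)}=e\,\frac{L(e^*)-L(e)}{L(c)}\ \ge\ e\,\frac{e^*-e}{c}.$$

The right side is the same integrand for $L(t)=t$, that is, for the quadratic entropy. ∎

## 4. Conclusions

The quadratic entropy is optimal because its function $L$ is linear, whereas that of every f-entropy is convex. Its normalized gap is the smallest at each single value of the error, a fact that is implicit in the two estimates of [1]. The value of the minimum was not needed in the proof, but it is immediate from $e^*-e=1-e/c$:

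$$\widetilde{AI}_r(e_B|H_2)=\int_0^c\frac ec\Big(1-\frac ec\Big)\,de=\frac{r-1}{6r}.$$

Equality holds in Theorem 1 if and only if $L$ is linear on $[0,1)$, in which case $H_f$ is a positive multiple of $H_2$ by (1). Indeed, a linear $L$ gives equality in (4). Conversely, equality in the theorem forces equality in (4) for almost every $e$. The slope $L(e^*)/e^*$ lies between the two sides of (4), so for such $e$ it equals $L(c)/c$. The convex function $L$ then meets its chord over $[0,e^*]$ at the interior point $c$, and so it is linear on $[0,e^*]$. Letting $e\to0$ through these values proves the claim.

In particular, the inequality is strict for the following f-entropies:

- Shannon's entropy, where $L(t)=-\ln(1-t)$;
- the power entropies of order $\alpha\in(0,2)$, $\alpha\ne1$, where $L(t)=\big(1-(1-t)^{\alpha-1}\big)/(\alpha-1)$;
- Emlen's index, where $L(t)=\exp(t-1)-\exp(-1)$.

Like the theorem of [1], these statements concern the approximate average inaccuracy. We make no claim about the version defined by the exact piecewise linear lower bound.

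## References

[1] Horáček M.: On the Relation between Generalized Entropy and the Bayes Decision Error. European Journal for Biomedical Informatics. 2010;6(1):38-42.

[2] Fano R.M.: Transmission of Information: A Statistical Theory of Communications. New York: MIT Press; 1961.

[3] Kovalevsky V.A.: The problem of character recognition from the point of view of mathematical statistics. In: Character Readers and Pattern Recognition. New York: Spartan Books; 1968;3-30.

[4] Ben-Bassat M.: f-Entropies, probability of error, and feature selection. Information and Control. 1978;39:227-242.

[5] Vajda I., Vašek K.: Majorization, concave entropies and comparison of experiments. Problems of Control and Information Theory. 1985;14:105-115.

[6] Vajda I., Zvárová J.: On generalized entropies, Bayesian decisions and statistical diversity. Kybernetika. 2007;43(5):675-696.

[7] Morales D., Vajda I.: Generalized information criteria for Bayes decisions. Kybernetika. 2012;48(4):714-749. Earlier version: Research Report 2274, ÚTIA AV ČR; 2010.

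[8] Zvárová J.: On Measures of Statistical Dependence. Časopis pro pěstování matematiky. 1974;99:15-29.

[9] Patil G.P., Taillie C.: Diversity as a concept and its measurement. Journal of the American Statistical Association. 1982;77:548-561.
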